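# EXACT WORST-CASE ASYMPTOTICS FOR TIKHONOV'S REGULARIZATION IN THE DECONVOLUTION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ is to be estimated from $n$ independent copies of $Y=X+Z$, where $X$ has density $f$ and the independent error $Z$ has a known density $g$. The Fourier transform of $g$ may have real zeros. As in the work of Trong, Phuong, Tuyen and Thanh, we assume $|f^{\rm ft}(t)|^2\le K(1+t^2)^{-q}$ with $q>\frac12$, $K\ge1$, and let $g$ range over a class defined by bounds on $\|g\|_{L^2}$ and on $\int g(x)e^{s_0|x|^\gamma}dx$, where $\gamma>1$. If this class has more than one element, we prove that the minimax mean integrated squared error for the worst $g$ is asymptotically equal to
$$\frac K\pi A(q,\gamma)\Big[s_0^{1/\gamma}\big(\tfrac12\ln n\big)^{1-1/\gamma}\Big]^{-(2q-1)}.$$
Here $A(q,\gamma)$ is the value of an extremal problem for subharmonic functions. A Tikhonov estimator which uses none of the parameters of the two classes attains this value. For $1<\gamma\le2$ and $q\le\frac12+\frac1{\gamma-1}$ we find $A(q,\gamma)=\frac1{2q-1}\big(\frac{\pi(\gamma-1)}{2\gamma}\big)^{2q-1}$, and we show that this formula fails for large $q$.

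**AMS subject classifications:** 62G07, 62G20, 31A05, 30C85.

**Key words:** Deconvolution, Tikhonov's regularization, exact minimax constant, low level sets, harmonic measure.

## 1 Introduction

Consider the observations
$$Y_j=X_j+Z_j,\qquad j=1,\dots,n,\tag{1}$$
where all the variables $X_j,Z_j$ are independent, the $X_j$ have an unknown density $f$, and the $Z_j$ have a known density $g$. Write $f^{\rm ft}(t)=\int f(x)e^{itx}dx$, and similarly for measures. The density $h=f*g$ of $Y_j$ satisfies $h^{\rm ft}=f^{\rm ft}g^{\rm ft}$, so the data say little about $f^{\rm ft}$ where $g^{\rm ft}$ is small. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

When $g^{\rm ft}$ has no real zeros and decays regularly, optimal rates go back to Carroll and Hall [5] and Fan [9]. Butucea and Tsybakov [4] found exact constants for a fixed supersmooth error and supersmooth targets, in a regime where the bias dominates.

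For errors whose transform has zeros, Devroye [7] proved consistency. Rates were obtained by Hall and Meister [11], Belomestny and Goldenshluger [1], and Goldenshluger and Kim [10], under assumptions on the positions and multiplicities of the zeros.

The work closest to ours is that of Trong, Phuong, Tuyen and Thanh [17], which builds on the deterministic results of Trong and Tuyen [18]. It makes no assumption on the zeros and uses the classes
$$\mathcal F=\mathcal F_{q,K}=\big\{f\text{ a density}:\ |f^{\rm ft}(t)|^2\le K(1+t^2)^{-q}\big\},$$
$$\mathcal G=\mathcal G_{s_0,\gamma,M,T}=\Big\{g\text{ a density}:\ \int g(x)e^{s_0|x|^\gamma}dx\le M,\ \|g\|^2\le T\Big\}.$$
Throughout, $q>\frac12$, $K\ge1$, $s_0>0$, $\gamma>1$, and we put
$$r=2q-1,\qquad p=\frac{\gamma}{\gamma-1}.$$
The main theorem of [17] (Theorem 3.2 there) concerns a Tikhonov estimator $f_n$ with parameter $n^{-\nu}$, $\frac14<\nu<\frac12$. For $1<\gamma<2$ it gives
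$$\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}\mathbb E\|f_n-f\|^2=O\big((\ln n)^{-r/(4p)}\big).\tag{2}$$
The lower bound in [17] applies to that estimator only, and has order $(\ln n)^{-2j}$ for an integer $j>q$.

We replace (2) by an asymptotic equality, valid for all $\gamma>1$ whenever $\mathcal G$ has more than one element. The true exponent is $r/p$, four times the one in (2), and we identify the leading constant. We do the same for the minimax risk. The estimator of [17] turns out to lose the factor $\nu^{-r/p}$, while Tikhonov's regularization with a first order penalty loses nothing. The constant does not depend on $M$ or $T$.

The constant is the value of an extremal problem, which we solve in closed form when $1<\gamma\le2$ and $q\le\frac12+\frac1{\gamma-1}$. This range contains all $q\le\frac32$. For these $\gamma$ the closed form holds exactly up to a finite threshold $q_*(\gamma)$. We do not determine the threshold. Beyond it, and for $\gamma>2$, we have only the variational formula. The results concern the supremum over $\mathcal G$, and the error densities in our lower bounds depend on $n$.

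Section 2 introduces the estimators and bounds their risk by an integral over a low level set of $g^{\rm ft}$. Section 3 states three lemmas and derives the main results from them. The lemmas are proved in Sections 4, 5 and 6. Lebesgue measure on $\mathbb R$ is denoted by $m$, and $C,c$ are positive constants which may change from line to line.

## 2 Tikhonov's regularization

Let $\delta>0$, $l\in\{0,1\}$, and put $d_l(t)=\delta(1+t^2)^l$. The functional
$$\varphi\mapsto\|\varphi g^{\rm ft}-h^{\rm ft}\|^2+\int d_l|\varphi|^2$$
is minimized by $\overline{g^{\rm ft}}h^{\rm ft}/(d_l+|g^{\rm ft}|^2)$. Substituting the empirical characteristic function for $h^{\rm ft}$, we define $L^{(l)}_{\delta,g}\in L^2(\mathbb R)$ by
$$\big(L^{(l)}_{\delta,g}\big)^{\rm ft}(t)=\frac{\overline{g^{\rm ft}(t)}}{d_l(t)+|g^{\rm ft}(t)|^2}\,\frac1n\sum_{j=1}^ne^{itY_j}.$$
The estimator of [17] is $L^{(0)}_{\delta,g}$. Smoothness penalties in deconvolution are studied, for example, by Kent and Ruppert [15]. For $l=0$ the next identity is Lemma 2.1 of [17].

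**Lemma 2.1** *For densities $f,g\in L^2(\mathbb R)$,*
$$\mathbb E\|L^{(l)}_{\delta,g}-f\|^2=\frac1{2\pi}\int\frac{d_l^2\,|f^{\rm ft}|^2}{(d_l+|g^{\rm ft}|^2)^2}+\frac1{2\pi n}\int\frac{|g^{\rm ft}|^2(1-|h^{\rm ft}|^2)}{(d_l+|g^{\rm ft}|^2)^2}.\tag{3}$$

**Proof.** The empirical characteristic function has mean $f^{\rm ft}g^{\rm ft}$ and variance $(1-|h^{\rm ft}|^2)/n$. Add the squared bias and the variance at each $t$, and apply Parseval's identity. ∎

For $N>0$ define the low level set
$$B_{g,N}=\{t>0:\ |g^{\rm ft}(t)|<e^{-N}\}.$$

**Theorem 2.2** *Let $\delta,\varepsilon\in(0,1)$ and $N=\frac{1-\varepsilon}2\ln\frac1\delta$. For $f\in\mathcal F$ and $g\in\mathcal G$,*
$$\mathbb E\|L^{(l)}_{\delta,g}-f\|^2\le\frac K\pi\int_{B_{g,N}}t^{-2q}dt+C\big(\delta^\varepsilon+\delta^{\varepsilon r/4}\big)+v_l,\tag{4}$$
*where $v_0=T/(n\delta^2)$, $v_1=1/(8n\delta)$, and $C$ depends only on $q,K$.*

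**Proof.** Split the first integral in (3) into three parts. Since $|g^{\rm ft}|$ is even, the set $\pm B_{g,N}$ contributes at most the first term of (4). The set $|t|>\delta^{-\varepsilon/4}$ contributes at most $C\delta^{\varepsilon r/4}$. Elsewhere $d_l/|g^{\rm ft}|^2\le2\delta^{\varepsilon/2}$, which gives at most $C\delta^\varepsilon$.

The integrand of the second integral in (3) is at most $|g^{\rm ft}|^2/\delta^2$ if $l=0$, and at most $1/(4d_1)$ if $l=1$. This gives $v_l$. ∎

## 3 Approximation results

At the level $e^{-N}$, the natural scales in space and in frequency are
$$S_N=(N/s_0)^{1/\gamma},\qquad R_N=N/S_N=s_0^{1/\gamma}N^{1/p}.$$
We shall study limits of $N^{-1}\ln|g^{\rm ft}(R_Nz)|$. Put
$$W(y)=\sup_{x\in\mathbb R}(xy-|x|^\gamma)=(\gamma-1)(|y|/\gamma)^p.$$
Let $\mathcal U_\gamma$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
$$u(0)=0,\qquad u(-x+iy)=u(x+iy)\le u(iy)\le W(y)\quad(x,y\in\mathbb R).\tag{5}$$
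The set $E(u)=\{t>0:u(t)<-1\}$ is open. We define
$$A(q,\gamma)=\sup_{u\in\mathcal U_\gamma}\int_{E(u)}t^{-2q}dt.\tag{6}$$
If $u\in\mathcal U_\gamma$ and $\rho>0$, then $\rho^{-1}u(\rho^{1/p}z)$ also belongs to $\mathcal U_\gamma$. Hence
$$\int_{\{t>0:\,u(t)<-\rho\}}t^{-2q}dt\le\rho^{-r/p}A(q,\gamma),\qquad\int_{\{t>0:\,u(t)\le-1\}}t^{-2q}dt\le A(q,\gamma),\tag{7}$$
where the second inequality follows from the first as $\rho\uparrow1$.

**Lemma 3.1** *Let $\mathcal G$ be nonempty. The quantity $R_N^r\sup_{g\in\mathcal G}\int_{B_{g,N}}t^{-2q}dt$ is bounded for $N\ge1$, and its upper limit as $N\to\infty$ is at most $A(q,\gamma)$.*

**Lemma 3.2** *Suppose that $\mathcal G$ has more than one element. Let $u\in\mathcal U_\gamma$ and let $J\subset E(u)$ be compact. There is $\eta>0$ such that, for every sufficiently large $N$, some $g_N\in\mathcal G$ satisfies*
$$|g_N^{\rm ft}(R_Nt)|\le e^{-(1+\eta/2)N}\qquad(t\in J).$$

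These two lemmas, applied with any sufficiently large $M,T$, show that $A(q,\gamma)<\infty$.

**Lemma 3.3** *Put $a=\dfrac{2\gamma}{\pi(\gamma-1)}$.*

*(a) If $1<\gamma\le2$ and $r\le2/(\gamma-1)$, then $A(q,\gamma)\le a^{-r}/r$.*

*(b) If $1<\gamma\le2$, then $A(q,\gamma)\ge a^{-r}/r$ for every $q>\frac12$.*

*(c) For every $\gamma>1$ we have $A(q,\gamma)>0$. Moreover $A(q,\gamma)^{1/r}\ge c\,r^{1/p}$ for $r\ge1$, where $c>0$ depends only on $\gamma$.*

We can now state the main theorem. The symbol $\sim$ means that the ratio tends to $1$ as $n\to\infty$.

**Theorem 3.4** *Let $\gamma>1$, $s_0>0$, $q>\frac12$, $K\ge1$, and suppose that $\mathcal G$ has more than one element. Put*
$$\mathcal R_n=\frac K\pi A(q,\gamma)\Big[s_0^{1/\gamma}\big(\tfrac12\ln n\big)^{1-1/\gamma}\Big]^{-(2q-1)}.$$

*(i) With the infimum taken over all estimators, which may depend on $g$,*
$$\sup_{g\in\mathcal G}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\sim\mathcal R_n.$$

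*(ii) If $\delta=n^{-1}e^{\sqrt{\ln n}}$, then*
$$\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}\mathbb E\|L^{(1)}_{\delta,g}-f\|^2\sim\mathcal R_n.$$

*(iii) If $\delta=n^{-\nu}$ with $0<\nu<\frac12$, then*
$$\sup_{g\in\mathcal G}\sup_{f\in\mathcal F}\mathbb E\|L^{(0)}_{\delta,g}-f\|^2\sim\nu^{-r/p}\,\mathcal R_n.$$

**Proof.** *Step 1: upper bounds.* Fix $\varepsilon\in(0,1)$. For the choices of $\delta$ in (ii) and (iii), all terms of (4) but the first are smaller than any power of $1/\ln n$. Apply Lemma 3.1 to the first term and then let $\varepsilon\to0$. This gives the upper bounds in (ii) and (iii), hence also in (i).

*Step 2: two densities.* As in [4], two hypotheses will suffice. Fix $u\in\mathcal U_\gamma$, $\theta\in(0,1)$, and a smooth function $\psi\not\equiv0$ with compact support $J\subset E(u)$ and $0\le\psi(t)\le\theta t^{-q}$. The supremum of $\int\psi^2$ over all such choices is $A(q,\gamma)$.

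Write $R=R_N$. Define a real function $\phi$ by
$$\phi^{\rm ft}(t)=\sqrt K\,R^{-q}\psi(t/R)e^{it^2/R},\qquad\phi^{\rm ft}(-t)=\overline{\phi^{\rm ft}(t)}\qquad(t\ge0).$$
Then $\int\phi=0$ and
$$\|\phi\|^2=\frac K\pi R^{-r}\int\psi^2,\qquad\phi(x)=\frac{\sqrt K}\pi R^{1-q}\operatorname{Re}\int\psi(s)e^{iR(s^2-sx)}ds.\tag{8}$$
By van der Corput's lemma, the last integral is $O(R^{-1/2})$ uniformly in $x$. For $|x|\ge4\max J$, integration by parts shows that it is $O((R|x|)^{-j})$ for every $j$. Thus, for $R\ge1$,
$$|\phi(x)|\le C_jR^{1/2-q}(1+|x|)^{-j}\qquad(j=1,2,\dots).\tag{9}$$

Let $f_0$ be the Cauchy density with $f_0^{\rm ft}(t)=e^{-q|t|}$, and put $f_\pm=f_0\pm\phi$. Since $q>\frac12$, (9) gives $|\phi|\le f_0/2$ for large $N$, so $f_\pm$ are densities. If $|t|\notin RJ$, then $|f_\pm^{\rm ft}(t)|^2=e^{-2q|t|}\le(1+t^2)^{-q}$. If $|t|\in RJ$ and $N$ is large, then
$$|f_\pm^{\rm ft}(t)|\le e^{-q|t|}+\theta\sqrt K|t|^{-q}\le\sqrt K(1+t^2)^{-q/2}.$$
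Therefore $f_\pm\in\mathcal F$. Let $\eta$ and $g=g_N$ be given by Lemma 3.2.

*Step 3: the lower bounds in (i) and (ii).* Take $N=\frac12\ln n$. Then $\|\phi*g\|^2\le Cn^{-1-\eta/2}$. Each moment of $g$ is bounded uniformly over $\mathcal G$, so
$$f_0*g(x)\ge c(1+x^2)^{-1},\qquad|\phi*g(x)|\le C_j(1+|x|)^{-j}.$$
Splitting the integral at $|x|=n^{\eta/8}$ and taking $j$ large, we obtain
$$\int\frac{(f_+*g-f_-*g)^2}{f_-*g}\le C\int(1+x^2)(\phi*g)^2dx=o(1/n).$$
Hence the $\chi^2$ divergence between the two laws of $(Y_1,\dots,Y_n)$ tends to $0$, and so does their total variation distance $\Delta_n$. Every estimator satisfies $\|\hat f-f_+\|^2+\|\hat f-f_-\|^2\ge2\|\phi\|^2$. Integrating against the minimum of the two likelihoods gives
$$\max_\pm\mathbb E_{f_\pm}\|\hat f-f_\pm\|^2\ge(1-\Delta_n)\|\phi\|^2.$$
Now use (8), let $n\to\infty$, and take the supremum over $u,\theta,\psi$.

*Step 4: the lower bound in (iii).* Take $N=\frac\nu2\ln n$, so that $|g^{\rm ft}|^2\le\delta e^{-\eta N}$ on $\pm RJ$. By (3), the risk at $f_+$ is at least
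$$\frac{1-o(1)}\pi\int_{RJ}|f_+^{\rm ft}|^2=(1+o(1))\|\phi\|^2,$$
because $f_0^{\rm ft}$ is exponentially small in $R$ on $RJ$. We conclude from (8) as before. ∎

For $\gamma\le2$ the constant can be described further.

**Theorem 3.5** *Let $1<\gamma\le2$. There is a finite number $q_*(\gamma)\ge\frac12+\frac1{\gamma-1}$ such that*
$$A(q,\gamma)=\frac1{2q-1}\Big(\frac{\pi(\gamma-1)}{2\gamma}\Big)^{2q-1}\qquad\text{for }\tfrac12<q\le q_*(\gamma).$$
*For $q>q_*(\gamma)$ the left side is strictly larger than the right side.*

**Proof.** Put $\Lambda(r)=a\,(rA(q,\gamma))^{1/r}$. Let $E\subset(0,\infty)$ be open, let $E'$ be its image under $t\mapsto t^{-r}$, and let $r'>r$. Then
$$r'\int_Et^{-r'-1}dt=\int_{E'}d(x^{r'/r})\ge m(E')^{r'/r}=\Big(r\int_Et^{-r-1}dt\Big)^{r'/r}.$$
Thus $\Lambda$ is nondecreasing. It is lower semicontinuous by (6) and Fatou's lemma. By Lemma 3.3, $\Lambda(r)=1$ for $r\le2/(\gamma-1)$, and $\Lambda(r)\to\infty$ as $r\to\infty$. So $\{\Lambda=1\}$ is an interval $(0,r_*]$ with $2/(\gamma-1)\le r_*<\infty$, and $\Lambda>1$ beyond it. ∎

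Combining the two theorems gives an explicit form of the risk.

**Corollary 3.6** *Under the assumptions of Theorem 3.4, let $1<\gamma\le2$ and $q\le\frac12+\frac1{\gamma-1}$. Then (i)–(iii) hold with*
$$\mathcal R_n=\frac K{\pi(2q-1)}\Big[\frac{2\gamma\,s_0^{1/\gamma}}{\pi(\gamma-1)}\Big(\frac{\ln n}2\Big)^{1-1/\gamma}\Big]^{-(2q-1)}.$$

For $\gamma=2$, a Gaussian density in $\mathcal G$ has variance less than $1/(2s_0)$, so $B_{g,N}\subset(2R_N,\infty)$. On the other hand $a=4/\pi$. By (4) and Lemma 3.3(b), the minimax risk for the worst error is asymptotically at least $(\pi/2)^{2q-1}$ times that for any Gaussian error in the class.

## 4 Proof of Lemma 3.1

We need two known results. The first is Cartan's estimate [16, §11.3, Theorem 4], which was applied to this problem in [17, 18].

**Lemma 4.1** *Let $F$ be analytic in $|z|\le2e\rho$, with $|F(0)|=1$, and let $0<\eta<1$. Outside a family of disks whose radii have sum at most $\eta\rho$,*
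$$\ln|F(z)|\ge-\ln(15e^3/\eta)\,\ln\max_{|\zeta|=2e\rho}|F(\zeta)|\qquad(|z|\le\rho).$$

The second is contained in [13, Theorems 3.2.12 and 3.2.13].

**Lemma 4.2** *Let $u_j$ be subharmonic on $\mathbb C$, locally uniformly bounded above, and equal to $0$ at a fixed point. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along any such subsequence, for every compact set $D$ and every continuous function $F$ on $D$,*
$$\limsup_j\ \sup_D(u_j-F)\le\sup_D(u-F).$$

**Theorem 4.3** *Let $N_j\to\infty$, and let $\mu_j$ be probability measures on $\mathbb R$ with $\ln\int e^{N_j|x|^\gamma}d\mu_j=o(N_j)$. Put $u_j(z)=N_j^{-1}\ln|\mu_j^{\rm ft}(N_jz)|$. Then a subsequence of $u_j$ converges almost everywhere on $\mathbb R$ to some $u\in\mathcal U_\gamma$.*

**Proof.** Since $\mu_j$ is positive and $|xy|\le|x|^\gamma+W(y)$, the functions $u_j$ satisfy (5) with $W+o(1)$ in place of $W$. Pass to a subsequence converging to a subharmonic $u$ in $L^1_{\rm loc}(\mathbb C)$ and almost everywhere in $\mathbb C$.

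Lemma 4.2 gives $\limsup u_j(iy)\le u(iy)$ for every $y$. Hence $u(0)\ge0$, and the relations
$$u(-x+iy)=u(x+iy),\qquad u(x+iy)\le u(iy),\qquad u(x+iy)\le W(y)$$
hold almost everywhere. They hold everywhere, because $u$ is the limit of its averages over small disks and $u(iy)$ is upper semicontinuous. Thus $u\in\mathcal U_\gamma$.

The Riesz measures $\nu_j$ of $u_j$ converge vaguely to that of $u$. Let $\chi$ be a continuous cutoff equal to $1$ on a large disk, and write
$$u_j(z)=\int\ln|z-\zeta|\,\chi(\zeta)\,d\nu_j(\zeta)+h_j(z).$$
The map $\zeta\mapsto\ln|\cdot-\zeta|$ is continuous from $\mathbb C$ into both $L^1_{\rm loc}(\mathbb C)$ and $L^1_{\rm loc}(\mathbb R)$. So the integrals converge in both spaces. The $h_j$ are harmonic in the disk and converge there in $L^1$, hence locally uniformly. Therefore $u_j\to u$ in $L^1_{\rm loc}(\mathbb R)$, and a further subsequence converges almost everywhere on $\mathbb R$. ∎

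**Proof of Lemma 3.1.** *Step 1: low frequencies.* Let $g\in\mathcal G$ and $N\ge1$. The first absolute moment of $g$ is uniformly bounded. So there is $\rho_0>0$, independent of $g$, with $|g^{\rm ft}|\ge\frac12$ on $[0,\rho_0]$. Moreover
$$|g^{\rm ft}(z)|\le M\exp W(s_0^{-1/\gamma}\operatorname{Im}z).$$
Hence $\ln\max_{|z|=2e\rho}|g^{\rm ft}(z)|\le C_0\rho^p$ for $\rho\ge\rho_0$. Lemma 4.1 with $\eta=15e^3\exp(-N/(C_0\rho^p))$ gives
$$m(B_{g,N}\cap(0,\rho])\le C\rho\exp\big(-c(R_N/\rho)^p\big).$$
This bound is trivial when $\eta\ge1$ or $\rho\le\rho_0$, so it holds for all $\rho>0$. Summing over the intervals $(\rho/2,\rho]$ with $\rho=2^{-j}\varepsilon R_N$, we get
$$R_N^r\int_{B_{g,N}\cap(0,\varepsilon R_N]}t^{-2q}dt\le C\sum_{j\ge0}(2^j/\varepsilon)^r\exp\big(-c(2^j/\varepsilon)^p\big).\tag{10}$$
The right side is finite and tends to $0$ with $\varepsilon$. The case $\varepsilon=1$ proves boundedness, since $(R_N,\infty)$ contributes at most $1/r$.

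*Step 2: passage to the limit.* Choose $N_j\to\infty$ and $g_j\in\mathcal G$ along which the upper limit is attained. Let $\mu_j$ be the law of $Z/S_{N_j}$, where $Z$ has density $g_j$. Then $\int e^{N_j|x|^\gamma}d\mu_j\le M$, so Theorem 4.3 applies, with $u_j(t)=N_j^{-1}\ln|g_j^{\rm ft}(R_{N_j}t)|$. Along the subsequence it provides, Fatou's lemma and (7) give
$$\limsup_j\int_{\{t>\varepsilon:\,u_j(t)<-1\}}t^{-2q}dt\le\int_{\{t>0:\,u(t)\le-1\}}t^{-2q}dt\le A(q,\gamma).$$
Add (10) and let $\varepsilon\to0$. ∎

## 5 Proof of Lemma 3.2

We have to pass from a subharmonic function to a nonnegative density obeying the given bounds $M$ and $T$. Positivity comes from a theorem of Bergweiler and Eremenko [2, Theorem 1]. It implies the following: a compactly supported probability measure on $\mathbb C$, symmetric about the real axis, whose logarithmic potential $v$ satisfies $v(w)\le v(|w|)$, is a weak limit of normalized zero counting measures of polynomials with positive coefficients.

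**Lemma 5.1** *Let $v$ be subharmonic on $\mathbb C$, bounded below, and equal to $\ln|w|+{\rm const}$ for large $|w|$. Suppose that $v(1)=0$ and $v(\bar w)=v(w)\le v(|w|)$. Then there are polynomials $Q_j$ with positive coefficients and $Q_j(1)=1$ such that $(\deg Q_j)^{-1}\ln|Q_j|\to v$ in $L^1_{\rm loc}$.*

**Proof.** Up to a constant, $v$ is the potential of its Riesz measure, which is a compactly supported probability measure. Take the polynomials given by the quoted theorem and normalize them by $Q_j(1)=1$. The functions $v_j=(\deg Q_j)^{-1}\ln|Q_j|$ satisfy $v_j\le\ln^+|w|$ and $v_j(1)=0$. By Lemma 4.2, a subsequence converges to a subharmonic $\tilde v\le\ln^+|w|$ with $\tilde v(1)=0$. It has the same Riesz measure as $v$. So $\tilde v-v$ is harmonic and bounded above on $\mathbb C$, and it vanishes at $1$. Hence $\tilde v=v$. ∎

**Theorem 5.2** *Let $u\in\mathcal U_\gamma$ and let $J\subset E(u)$ be compact. There is $\eta\in(0,\frac13)$ with the following property. For every $\varepsilon\in(0,\eta)$ and all sufficiently large $N$, there is a finitely supported probability measure $\mu$ such that*
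$$\int e^{(1+\eta)N|x|^\gamma}d\mu\le e^{\varepsilon N},\qquad|\mu^{\rm ft}(Nt)|\le e^{-(1+\eta)N}\quad(t\in J_\eta),$$
*where $J_\eta=J+[-\eta,\eta]$.*

**Proof.** By upper semicontinuity, we can choose $\eta$ so small that $u_1=(1+\eta)^{1-p}u$ is at most $-1-3\eta$ on $J_\eta$. We have
$$u_1(x+iy)\le W_1(y):=(1+\eta)^{1-p}W(y)=\sup_\xi\big(\xi y-(1+\eta)|\xi|^\gamma\big).$$
Define $s>0$ by $(1+\eta)s^\gamma=2$, and put $y_1=(1+\eta)\gamma s^{\gamma-1}$. Then $s|y|-2\le W_1(y)$, with equality at $|y|=y_1$.

*Step 1: a periodic function.* For $z=x+iy$ put
$$u_2(z)=u_1(z)+\frac{\varepsilon}{4y_1^2}\,(y^2-x^2-y_1^2).$$
For a period $P>0$, define
$$U(z)=\begin{cases}\max\big\{s|y|-2,\ \sup_{j\in\mathbb Z}u_2(z+jP)\big\},&|y|<y_1,\\ s|y|-2,&|y|\ge y_1.\end{cases}$$
Because of the term $-x^2$, only finitely many $j$ matter locally. On the lines $|y|=y_1$ we have $u_2\le W_1(y_1)=s|y|-2$. Hence $U$ is subharmonic on $\mathbb C$. It is $P$-periodic, and
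$$U(-x+iy)=U(x+iy)\le U(iy)\le W_1(y),\qquad U(0)=-\varepsilon/4.$$
Fix $P$ so large that the terms with $j\ne0$ are below $-2$ on $J_\eta$. Then $U\le-1-3\eta$ on $J_\eta$.

*Step 2: a polynomial.* Define $v$ by
$$v(e^{-2\pi iz/P})=\frac\pi{sP}\big(U(z)+sy+\varepsilon/4\big).$$
This function is constant near $w=0$, so it extends subharmonically to the origin. It satisfies the assumptions of Lemma 5.1. By Lemmas 5.1 and 4.2, we can fix a polynomial $Q$ of degree $d$, with positive coefficients and $Q(1)=1$, such that
$$U_Q(z):=\frac{sP}{\pi d}\ln|Q(e^{-2\pi iz/P})|-sy$$
satisfies
$$U_Q\le-1-2\eta\ \text{ on }J_\eta,\qquad U_Q(iy)\le W_1(y)+\varepsilon/2\ \text{ for }|y|\le y_1.\tag{11}$$

*Step 3: convolution powers.* Let $k=\lfloor NsP/(\pi d)\rfloor$ and define $\mu$ by
$$\mu^{\rm ft}(Nz)=\big[e^{\pi idz/P}Q(e^{-2\pi iz/P})\big]^k.$$
This is a probability measure with $kd+1=O(N)$ atoms, all in $[-s,s]$. We have $\ln|\mu^{\rm ft}(Nz)|=N'U_Q(z)$ with $N-O(1)\le N'\le N$. So (11) gives the required bound on $J_\eta$.

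For each atom $\xi$ there is $|y|\le y_1$ with $-\xi y-W_1(y)=(1+\eta)|\xi|^\gamma$. Since $\mu\{\xi\}e^{-N\xi y}\le\mu^{\rm ft}(iNy)$, (11) yields
$$\mu\{\xi\}\,e^{(1+\eta)N|\xi|^\gamma}\le e^{\varepsilon N/2}.$$
Summing over the atoms finishes the proof. ∎

It remains to replace the bound $e^{\varepsilon N}$ by $M$. We multiply by a concentrated function with a narrow spectrum, built as a product in the manner of Ingham [14].

**Proof of Lemma 3.2.** Write $V(x)=s_0|x|^\gamma$, $R=R_N$ and $S=S_N$.

*Step 1: a fixed density.* The average of two distinct elements of $\mathcal G$ satisfies $\|g\|^2<T$, by strict convexity. Replacing $g(x)$ by $\lambda g(\lambda x)$, with $\lambda>1$ close to $1$, makes the moment inequality strict as well. Truncation to a large interval, followed by normalization, preserves both strict inequalities. We obtain a density $g_*$ supported in some $[-D,D]$, and a number $\kappa>0$, with
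$$\|g_*\|^2\le T,\qquad\int e^{V(|x|+\kappa)}g_*(x)\,dx<M.\tag{12}$$

*Step 2: the multiplier.* Take $\eta$ from Theorem 5.2 and put $\beta=(\eta/(4ep))^p$. With $\operatorname{sinc}x=(\sin x)/x$, let
$$F(x)=\operatorname{sinc}^2(\eta Rx/4)\prod_{1\le j\le\beta N}\operatorname{sinc}^2\big(e(s_0/j)^{1/\gamma}x\big).$$
Since $\sum_{j\le\beta N}j^{-1/\gamma}\le p(\beta N)^{1/p}$, the function $F\ge0$ is the Fourier transform of a probability measure on $[-\eta R,\eta R]$. In particular $F\ge\frac12$ on $[-1/R,1/R]$. The $j$th factor of the product is at most $e^{-2}$ when $V(x)\ge j$. Therefore
$$F(x)\le C\min\{1,(Rx)^{-2}\}\,e^{-2\min\{V(x),\,\beta N\}}.\tag{13}$$

*Step 3: the density $g_N$.* Choose $0<\varepsilon<\min\{\eta,\beta/2\}$ with
$$(1+\eta)\big(1-(2\varepsilon/\beta)^{1/\gamma}\big)^\gamma>1.\tag{14}$$
Dilating the measure of Theorem 5.2 by $S$, we obtain a probability measure $\mu$ with
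$$\int e^{(1+\eta)V}d\mu\le e^{\varepsilon N},\qquad|\mu^{\rm ft}|\le e^{-(1+\eta)N}\ \text{ on }RJ_\eta.\tag{15}$$
Choose $x_0$ maximizing $\mu[x_0-1/R,x_0+1/R]$, and call the maximum $m_*$. For large $N$, (15) gives $\mu[-S,S]\ge\frac12$. Since $RS=N$, it follows that $m_*\ge1/(4N)$. A second use of (15) then gives $|x_0|\le(2\varepsilon)^{1/\gamma}S$ for large $N$.

Let $\mu_0$ be the translate of $\mu$ by $-x_0$, and put
$$d\tilde\mu=\frac{F\,d\mu_0}{\int F\,d\mu_0},\qquad g_N=\tilde\mu*g_*.$$
The denominator is at least $m_*/2\ge1/(8N)$. The transform of $F\,d\mu_0$ at $t$ is an average of $\mu_0^{\rm ft}$ over $[t-\eta R,t+\eta R]$. Hence, on $RJ$ and for large $N$,
$$|g_N^{\rm ft}|\le8Ne^{-(1+\eta)N}\le e^{-(1+\eta/2)N}.$$
Also $g_N$ is a density, and $\|g_N\|^2\le\|g_*\|^2\le T$.

*Step 4: the moment bound.* We have
$$\int e^Vg_N\le\int e^{V(|x|+\kappa)}g_*(x)\,dx+\int_{|x|>\kappa}e^{V(|x|+D)}d\tilde\mu(x).$$
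By (12), it suffices to show that the last integral tends to $0$.

On the set $V(x)\ge\beta N$, (14) and the bound on $x_0$ give $V(|x|+D)\le(1+\eta)V(x+x_0)$ for large $N$. By (13) and (15), this set contributes at most $CNe^{(\varepsilon-2\beta)N}$, which tends to $0$.

For large $N$, every interval of length $1$ has $\mu_0$-measure at most $Rm_*$. By (13), the set where $|x|>\kappa$ and $V(x)<\beta N$ therefore contributes at most
$$\frac C{R\kappa^2}\sum_{j\in\mathbb Z}\ \sup_{j\le x\le j+1}e^{V(|x|+D)-2V(x)}=O(1/R).$$
Thus $g_N\in\mathcal G$ for large $N$. ∎

## 6 Proof of Lemma 3.3

Part (a) rests on an inequality for harmonic measure. Its proof uses a comb map $k$; see Eremenko and Yuditskii [8] for such maps. The idea of exploiting $k^2$ is suggested by the inequality of Deift and Simon [6] for the integrated density of states.

**Theorem 6.1** *Let $0<b\le1$ and $w(\lambda)=2b(1+\lambda)^{-1/2-b}$. Let $I\subset(0,\infty)$ be a finite union of nondegenerate compact intervals with $m(I)=1$. Put $\Sigma=(-I)\cup[0,\infty)$, and let $\omega_\sigma$ be the harmonic measure of $\mathbb C\setminus\Sigma$ at $-\sigma$. Then the following limits exist, the second is positive and finite, and*
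$$\lim_{\sigma\to\infty}\sqrt\sigma\int_0^\infty w\,d\omega_\sigma\le\lim_{\sigma\to\infty}\sqrt\sigma\,\omega_\sigma(-I).$$

**Proof.** *Step 1: the comb map.* Let $e_0=\min\Sigma$, let $(a_j,b_j)$ be the bounded gaps of $\Sigma$, and let $\Gamma\subset(-\infty,0)$ be their union. In the upper half-plane define the Schwarz–Christoffel map
$$k(\lambda)=\int_{e_0}^\lambda\frac1{2\sqrt{s-e_0}}\prod_j\frac{s-c_j}{\sqrt{(s-a_j)(s-b_j)}}\,ds.$$
The integrand is taken positive for $s>0$, and the points $c_j\in(a_j,b_j)$ are chosen so that the integral over each gap is zero. Such points exist. Indeed, the conditions form a square linear system for the lower coefficients of $\prod(s-c_j)$. Any real polynomial satisfying the conditions has a zero in every gap, so the homogeneous system has only the trivial solution.

Put $\alpha=k(0)>0$. On $\Sigma$ the function $k$ is real and nondecreasing, with $k(-I)=[0,\alpha]$. It maps $(-\infty,e_0)$ to the positive imaginary axis. On each bounded gap, $\operatorname{Im}k>0$ and $\operatorname{Re}k$ is a constant in $(0,\alpha]$. At infinity, $k(\lambda)=\sqrt\lambda+O(|\lambda|^{-1/2})$, since a constant term would have to be both real and purely imaginary. By the maximum principle, $k$ takes its values in the first quadrant.

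*Step 2: the limits.* With $\operatorname{Im}\sqrt\lambda\ge0$, the Green function of $\mathbb C\setminus[0,\infty)$ with pole $-\sigma$ is
$$G^0_\sigma(\lambda)=\ln\left|\frac{\sqrt\lambda+i\sqrt\sigma}{\sqrt\lambda-i\sqrt\sigma}\right|,$$
and $\sqrt\sigma\,G^0_\sigma\to2\operatorname{Im}\sqrt\lambda$ locally uniformly. The Green function $G_\sigma$ of $\mathbb C\setminus\Sigma$ equals $G^0_\sigma$ minus the bounded harmonic function with the same values on $\Sigma$. So $\sqrt\sigma\,G_\sigma$ also converges locally uniformly. The limit is $2\operatorname{Im}k$, extended evenly to the lower half-plane, because the difference of the two is bounded, harmonic off $\Sigma$, and zero on $\Sigma$.

Taking Laplacians, we find that $\sqrt\sigma\,\omega_\sigma\to\frac2\pi dk$ vaguely on $\Sigma$. Comparison with $\mathbb C\setminus[0,\infty)$ gives $\sqrt\sigma\,d\omega_\sigma\le d\lambda/(\pi\sqrt\lambda)$ on $[0,\infty)$, and $w(\lambda)/\sqrt\lambda$ is integrable. The two limits are therefore $\frac2\pi\int_0^\infty w\,dk$ and $\frac2\pi\alpha$. We must show that
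$$\int_0^\infty w\,dk\le\alpha.\tag{16}$$

*Step 3: a bound for $k^2$.* The function $\Psi=k^2$ maps the upper half-plane into itself. It is real on $\mathbb R\setminus\Gamma$, and $\Psi(\lambda)=\lambda+O(1)$. Hence
$$\Psi(\lambda)=\lambda+{\rm const}+\frac1\pi\int_\Gamma\frac{\operatorname{Im}\Psi(s)}{s-\lambda}\,ds,$$
which shows that $\Psi$ is concave on $[0,\infty)$.

For a bounded interval $\Delta$, let $h_\Delta$ be its harmonic measure in the upper half-plane. Write the Poisson formula for the bounded harmonic function $h_\Delta\circ\Psi$ at $iy$, multiply by $\pi y$, and let $y\to\infty$. This gives
$$m(\Delta)=\int_{\mathbb R}h_\Delta(\Psi(s))\,ds.$$
Take $\Delta_1=[0,\alpha^2]$ and $\Delta_2=[\alpha^2,2\alpha^2]$, and define $\lambda_1>0$ by $\Psi(\lambda_1)=2\alpha^2$. We obtain
$$m(I)+\int_\Gamma h_{\Delta_1}(\Psi(s))\,ds=\alpha^2=\lambda_1+\int_\Gamma h_{\Delta_2}(\Psi(s))\,ds.$$
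On $\Gamma$ we have $\operatorname{Re}\Psi\le\alpha^2$. Since $\Delta_2$ is the reflection of $\Delta_1$ in the point $\alpha^2$, it follows that $h_{\Delta_1}\circ\Psi\ge h_{\Delta_2}\circ\Psi$ on $\Gamma$. Thus $\lambda_1\ge m(I)=1$, that is, $\Psi(1)\le2\alpha^2$. By concavity and $\Psi(0)=\alpha^2$,
$$\Psi(\lambda)\le\alpha^2(1+\lambda)\qquad(\lambda\ge1).\tag{17}$$

*Step 4: proof of (16).* The probability density $(1+b)(1+\lambda)^{-2-b}$ on $(0,\infty)$ has mean $1/b\ge1$. Jensen's inequality and (17) give
$$\int_0^\infty\Psi(\lambda)(1+\lambda)^{-2-b}d\lambda\le\frac{\Psi(1/b)}{1+b}\le\frac{\alpha^2}b.$$
Since $\int_0^\infty(1+\lambda)^{-1-b}d\lambda=1/b$, the Cauchy–Schwarz inequality yields
$$\int_0^\infty k(\lambda)(1+\lambda)^{-3/2-b}d\lambda\le\frac\alpha b.$$
Integrating by parts, we conclude that
$$\int_0^\infty w\,dk=-2b\alpha+b(1+2b)\int_0^\infty k(\lambda)(1+\lambda)^{-3/2-b}d\lambda\le\alpha.\qquad∎$$

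**Proof of Lemma 3.3(a).** Put $b=(\gamma-1)/2$ and
$$z(\lambda)=\frac\gamma\pi\int_0^\infty\frac{(1+s)^{-b}}{s-\lambda}\,ds,\qquad\lambda\in\mathbb C\setminus[0,\infty).$$
Up to sign, $\operatorname{Im}z$ is the Poisson integral of $\gamma(1+s)^{-b}\mathbf 1_{s>0}$. Hence $|\operatorname{Im}z|\le\gamma$. Since $bp=\frac12+b$, we also have, for $s\ge0$,
$$\limsup_{\lambda\to s}W(\operatorname{Im}z(\lambda))\le W\big(\gamma(1+s)^{-b}\big)=w(s).\tag{18}$$
On the negative axis,
$$\tau(\sigma):=z(-\sigma)=\frac\gamma\pi\int_0^\infty(1+\sigma x)^{-b}\frac{dx}{1+x}.\tag{19}$$
This is a smooth decreasing bijection of $(0,\infty)$ onto itself, with $\tau(1)=\gamma/(\pi b)=a$.

Let $u\in\mathcal U_\gamma$ and $\mathcal O=\tau^{-1}(E(u))$. We claim that
$$m(\mathcal O)\le1.\tag{20}$$
If not, the open set $\mathcal O$ contains a set $I$ as in Theorem 6.1. For some $\varepsilon>0$ we have $u\le-1-\varepsilon$ in a neighbourhood of $\tau(I)$. The function
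$$\lambda\mapsto u\big(z(\lambda)-\tau(\sigma)\big)$$
is subharmonic and bounded above on $\mathbb C\setminus[0,\infty)$, and it equals $u(0)=0$ at $\lambda=-\sigma$. By (18), its upper boundary values on $[0,\infty)$ are at most $w$. Since $\tau(\sigma)\to0$, it is at most $-1-\varepsilon$ on $-I$ when $\sigma$ is large. The maximum principle gives
$$0\le\int_0^\infty w\,d\omega_\sigma-(1+\varepsilon)\,\omega_\sigma(-I).$$
Multiplying by $\sqrt\sigma$ and letting $\sigma\to\infty$, we contradict Theorem 6.1. This proves (20).

By (19) and the reverse Minkowski inequality with exponent $-b$, the function $\tau^{-1/b}$ is concave. Our assumption says that $rb\le1$. So $\Phi=\tau^{-r}=(\tau^{-1/b})^{rb}$ is concave and increasing, with $\Phi(0+)=0$. Using (20), we get
$$\int_{E(u)}t^{-r-1}dt=\frac1r\int_{\mathcal O}\Phi'(\sigma)\,d\sigma\le\frac1r\int_0^1\Phi'(\sigma)\,d\sigma=\frac{a^{-r}}r.\qquad∎$$

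**Proof of Lemma 3.3(b).** We construct a multiplier in the spirit of Beurling and Malliavin [3], keeping track of its exact type.

*Step 1: a subharmonic weight.* Let $\Theta(x)=\min\{|x|^\gamma,1\}$, so that $\frac1\pi\int_{\mathbb R}\Theta(s)s^{-2}ds=a$. Since $\gamma\le2$, we have $\Theta(x)=\vartheta(x^2)$ with $\vartheta$ concave and $\vartheta(0)=0$. Hence
$$\tfrac12\big(\Theta(x+s)+\Theta(x-s)\big)\le\vartheta(x^2+s^2)\le\Theta(x)+\Theta(s).$$
The Poisson integral of $\Theta$ therefore satisfies $P_y\Theta\le\Theta+ay$. By the semigroup property, $\partial_yP_y\Theta\le a$ for all $y>0$. Put
$$\varphi(x+iy)=a|y|-P_{|y|}\Theta(x).$$
This function is uniformly continuous, with $\varphi(0)=0$, $\varphi\le a|y|$, and $\varphi=-\Theta$ on $\mathbb R$. For $\kappa>0$, the function $\varphi(x+i(|y|+\kappa))$ is harmonic off $\mathbb R$, and its $y$-derivative has a nonnegative jump across $\mathbb R$. So it is subharmonic. Letting $\kappa\to0$ shows that $\varphi$ is subharmonic.

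*Step 2: an entire function.* Let $\chi$ be smooth, supported in the unit disk and equal to $1$ near $0$, and put $\chi_N(z)=\chi(Nz)$. Since $N\varphi$ is subharmonic, Hörmander's theorem [12, Theorem 4.4.2] gives a solution of $\bar\partial v=z^{-1}\bar\partial\chi_N$ with
$$\int_{\mathbb C}|v|^2e^{-N\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|z^{-1}\bar\partial\chi_N|^2e^{-N\varphi}\le e^{o(N)}.$$
Then $H=\chi_N-zv$ is entire and $H(0)=1$. The mean value inequality on disks of radius $1/N$, with the uniform continuity of $\varphi$, gives
$$|H(z)|^2\le e^{o(N)}(1+|z|^2)^3e^{N\varphi(z)}$$
uniformly in $z$. Let $F(z)=H(z)\overline{H(\bar z)}\operatorname{sinc}^8z$. Then $F\ge0$ on $\mathbb R$, $F(0)=1$, and
$$|F(z)|\le e^{o(N)}(1+|z|^2)^{-1}e^{N\varphi(z)+8|y|}.\tag{21}$$
By the Paley–Wiener theorem, $F^{\rm ft}(t)=0$ for $|t|\ge aN+8$. Fourier inversion at $0$ then gives $\int_{\mathbb R}F\ge\pi/(aN+8)$. By (21), $\int_{|x|>1}F\le e^{-N+o(N)}$.

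*Step 3: passage to the limit.* Let $\mu_N$ be the probability measure proportional to $F\mathbf 1_{[-1,1]}dx$. By Step 2,
$$\int e^{N|x|^\gamma}d\mu_N\le e^{o(N)},\qquad|\mu_N^{\rm ft}(Nt)|\le e^{-N+o(N)}\quad(t\ge a+8/N).$$
Theorem 4.3 yields $u\in\mathcal U_\gamma$ with $u\le-1$ almost everywhere on $(a,\infty)$. By (7), $A(q,\gamma)\ge a^{-r}/r$. ∎

**Proof of Lemma 3.3(c).** We construct an element of $\mathcal U_\gamma$ with a logarithmic singularity at the point $2$.

Put $\theta_0=\pi/(2p)$. For $0<\theta\le\theta_0$, the map $z=2+\tanh(\zeta/2)$ takes the strip $|\operatorname{Im}\zeta|<\theta$ conformally onto a lens inside the disk $|z-2|<1$. Let $G_\theta$ be the Green function of this lens with pole $2$, extended by zero. Put $G=\int_{\theta_0/2}^{\theta_0}G_\theta\,d\theta$.

Write $\xi=\operatorname{Re}\zeta$. On each side of the strip, harmonic measure at $0$ has density $(4\theta)^{-1}\operatorname{sech}(\pi\xi/(2\theta))$. So, in the variable $\zeta$, the positive part of $\Delta G$ is carried by the set $\theta_0/2\le|\operatorname{Im}\zeta|\le\theta_0$ and has area density at most $Ce^{-p|\xi|}$. On this set, $|\operatorname{Im}z|$ and $|dz/d\zeta|$ are both comparable to $e^{-|\xi|}$. There is no mass at the vertices $1$ and $3$, since $G$ is bounded near them. Consequently
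$$\Delta G\le C|y|^{p-2}\,dx\,dy.$$

The Laplacian of $W(y)$ is a positive multiple of $|y|^{p-2}$. Hence, for small $c_0>0$,
$$u(z)=W(y)-c_0\big(G(z)+G(-\bar z)\big)$$
is subharmonic. It satisfies $u\le W$ and $u(iy)=W(y)$, so $u\in\mathcal U_\gamma$. Moreover $u(t)\le c\ln|t-2|+C$ for $1<t<3$. Thus, for $\rho\ge1$, the set $\{t\in(1,3):u(t)<-\rho\}$ has measure at least $e^{-C\rho}$, where $C$ depends only on $\gamma$. By (7),
$$A(q,\gamma)\ge\rho^{r/p}\,3^{-r-1}e^{-C\rho}.$$
The choice $\rho=\max\{1,r\}$ proves both assertions. ∎
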